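# THE COST OF SUCCESSIVE APPROXIMATIONS IN THE BEST ORDER

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let a Markov decision process have states $i\in S$, actions $a\in A$, substochastic transition probabilities $p^a(i,j)$ and rewards $r(i,a)$. Its optimal total reward $v^*$ solves

$$v(i)=\sup_{a\in A}\Big\{r(i,a)+\sum_j p^a(i,j)v(j)\Big\},\qquad i\in S. \tag{1}$$

Replacing one component $v(i)$ by the right-hand side is called a *backup* at $i$. Many successive approximation methods differ only in the order of their backups. We ask how many backups are needed when this order is the best possible.

VAN NUNEN & WESSELS [18] derive convergence with upper and lower bounds, for unbounded rewards, from a *strongly excessive* function. This is a function $\mu>0$ with $\sum_j p^a(i,j)\mu(j)\le\rho\mu(i)$ for some $\rho<1$ and all $i,a$. Their analysis suggests two questions.

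The first concerns the norm. The rate $\rho$ holds in the supremum norm weighted by $\mu$, and $\mu$ may range over exponentially many orders of magnitude. In the ordinary supremum norm the number of sweeps may therefore be proportional to the number of states, even for fixed $\rho$. Can this delay be avoided? The second question is whether strong excessiveness is necessary for fast convergence once the order is free.

Suppose there are $n$ states, and let $T(\varepsilon)$ be the least number of backups that guarantees a reduction of the error by a factor $\varepsilon$ in the supremum norm. We prove the following.

**(a) The delay can be removed.** Every finite model has a constant $K\in[0,\infty]$, determined by its best contraction over all orders and all weighted supremum norms, such that

$$K\log(1/\varepsilon)\le T(\varepsilon)\le K\log(n/\varepsilon)+n .$$

**(b) The weight need not be known.** If some $\mu$ gives radius $\rho$, a simple rule that uses neither $\mu$ nor $\rho$ needs at most $\lceil\log(n/\varepsilon)/\log(1/\rho)\rceil$ backups per state. For fixed $\rho$ and finitely many actions, its running time is nearly linear. More generally, let the radius depend on the state, and let $\Lambda$ be the infimum of $\sum_i1/\log(1/\rho(i))$ over all weights. Then $K\le\Lambda$.

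**(c) For reversible models strong excessiveness is necessary.** If every policy satisfies Kolmogorov's cycle condition, as in all controlled birth and death processes, then

$$\tfrac12\Lambda\log(1/\varepsilon)\le T(\varepsilon)\le\Lambda\log(n/\varepsilon)+n .$$

Both constants are sharp. In this class, and for $\varepsilon\le1/n$, the rule in (b) is within a factor 4 of every other order, measured by the largest number of backups at a state.

**(d) In general no efficiently computable formula can be expected.** Already for uncontrolled chains, approximating $K$ or $T(1/2)$ within any constant factor is NP-hard. For any $\eta>0$, a factor $\exp((\log n)^{1-\eta})$ is impossible in polynomial time unless NP has quasi-polynomial algorithms.

For countable $S$ and unbounded rewards we express the cost of computing one component of $v^*$ through the constants $K$ of finite truncations, up to a logarithm and a factor 2 in the accuracy.

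The usual bounds for total reward problems are stated in a weighted norm or depend on the lifetime of the process; see VEINOTT [24], BERTSEKAS & TSITSIKLIS [2] and TSENG [22]. The lifetime also enters when algorithms for discounted problems, such as that of JIN et al. [12], are applied through the reduction in FEINBERG & HUANG [5]. Many selection rules have been proposed, e.g. by MOORE & ATKESON [16] and MCMAHAN et al. [15]. Acyclic structure is exploited by DAI et al. [4] and SPOONER et al. [20]. Rates for greedy orders are given by NUTINI et al. [17] and FROMMER & SZYLD [7]. These results do not compare a rule with the best order for the given model.

The closest lower bounds known to us are of two kinds. VARGA [23] shows that, for a symmetric nonnegative Jacobi matrix, a Gauss–Seidel sweep is asymptotically at most twice as fast as a Jacobi sweep. Result (c) extends this to arbitrary sequences of backups, with unequal frequencies, and to controlled processes. PATERSON et al. [19] and FLORESCU, PERES & RÁCZ [6] study the equivalent problem of moving mass by topplings. They obtain its order of magnitude on lattices and several other families of graphs. We borrow from them the use of a quadratic energy.

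Our lower bounds concern backups only. They do not cover extrapolation or momentum (GOYAL & GRAND-CLÉMENT [8]), nor fast solvers for linear systems (AHMADINEJAD et al. [1]).

Section 2 describes the model. Sections 3, 4 and 5 contain (a), (b) and (c). Section 6 treats countable state spaces. In section 7 we analyse the reversibility assumption and prove (d).

## 2. THE MODEL AND THE SCHEDULES

The set $S$ is finite or countable and $A$ is any nonempty set. A policy is a map $f:S\to A$, with matrix $P(f)(i,j):=p^{f(i)}(i,j)$. Inequalities between functions hold componentwise, and logarithms are natural. For $x\ge0$ put

$$Fx(i):=\sup_{a}\sum_jp^a(i,j)x(j).$$

We call $x$ *excessive* if $Fx\le x$.

**ASSUMPTION 2.1.**

a) $p^a(i,j)\ge0$ and $\sum_jp^a(i,j)\le1$.

b) $v^*$ is a real solution of (1) for which the sums converge absolutely.

c) A starting vector $v_0$ and a positive excessive function $u$ are given, with $|v_0-v^*|\le u$.

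d) A backup at $i$ costs $c(i)\ge1$. We write $c(X):=\sum_{i\in X}c(i)$.

**REMARK 2.1.** Constants are excessive, and the introduction refers to constant $u$ and $c\equiv1$. The unbounded rewards of [18] are covered as well. By lemma 3.3 of that paper one may take its translation function for $v_0$ and a multiple of its weight for $u$.

**DEFINITION 2.1.** Let $U_i$ denote the backup at $i$. Let $F_ix$ be $x$ with its $i$-th component replaced by $Fx(i)$. A *schedule* is a finite sequence $\sigma=(i_1,\dots,i_M)$ of states. We put

$$U_\sigma:=U_{i_M}\cdots U_{i_1},\qquad F_\sigma:=F_{i_M}\cdots F_{i_1},\qquad |\sigma|:=\sum_s c(i_s).$$

The schedule has *accuracy* $\varepsilon$ if $F_\sigma u\le\varepsilon u$.

**LEMMA 2.1.**

(i) *$F_\sigma$ is monotone, subadditive and positively homogeneous. If $y$ is excessive, then $F_\sigma y$ is excessive and $F_\sigma y\le y$.*

(ii) *$|U_\sigma v_0-v^*|\le F_\sigma u$, with equality if $r=0$, $v^*=0$ and $v_0=u$.*

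PROOF. The first three properties are inherited from $F$. If $y$ is excessive, then $F_iy\le y$, and so $FF_iy\le Fy\le F_iy$. Two suprema differ by at most the supremum of the absolute differences, which gives $|U_iv-v^*|\le F_i|v-v^*|$. Both assertions follow by induction. For $r=0$ we have $U_i=F_i$ on nonnegative functions. □

**REMARK 2.2.** Thus $F_\sigma u$ is the exact worst-case error. A rule that selects states adaptively, or at random, produces some schedule on the instance in (ii). Lower bounds for schedules therefore apply to such rules. Using outdated components, as the Jacobi method does, cannot help on that instance, because the iterates decrease. The inequality in (ii), and hence all our upper bounds, also hold for zero-sum Markov games with finite action sets, with $a$ ranging over pairs of actions.

For a model with one action, let $\xi$ be the random sequence of states visited before the system is left.

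**LEMMA 2.2.** *In a model with one action, $F_\sigma1(i)$ is the probability that $\xi$, started at $i$, is not a subsequence of the reversal of $\sigma$.*

PROOF. Here $F_j$ is the identity matrix with row $j$ replaced by $p(j,\cdot)$. Place a token at $i$ and read $\sigma$ backwards. Whenever the position of the token is read, let it make one transition. Then $F_\sigma1(i)$ is the probability that the token is still in the system at the end. This procedure matches each term of $\xi$ as early as possible, so the token leaves exactly when $\xi$ is a subsequence. □

## 3. THE WORK CONSTANT

In sections 3, 4 and 5 the set $S$ has $n$ elements and $0<\varepsilon<1$. The infimum of the empty set is $\infty$.

**DEFINITION 3.1.** $T(\varepsilon)$ is the least cost of a schedule of accuracy $\varepsilon$. A schedule $\tau$ *contracts by* $\lambda\in(0,1)$ if $F_\tau\mu\le\lambda\mu$ for some $\mu>0$. The *work constant* is

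$$K:=\inf\Big\{\frac{|\tau|}{\log(1/\lambda)}:\ \tau\text{ contracts by }\lambda\Big\}.$$

Note that $K$ does not depend on $u$. To reach it we stop working on a state as soon as its error bound is small. Skipping converged components is a familiar heuristic, see e.g. KAMVAR et al. [13]. The following version comes with a guarantee.

**DEFINITION 3.2.** A *run* starts with $x:=u$. A state is *open* if $x(i)>0$, and *closed* otherwise. A *step* at an open state $i$ sets $x(i):=Fx(i)$ and then, if $x(i)\le\varepsilon u(i)/n$, sets $x(i):=0$. The run is *complete* when all states are closed.

**LEMMA 3.1.** *During a run $x\le u$. The steps of a complete run form a schedule of accuracy $\varepsilon$.*

PROOF. The first assertion holds because $u$ is excessive. Let $\sigma$ be the sequence of steps made so far and $j$ the number of closed states. We claim that

$$F_\sigma u\le x+\frac{j\varepsilon}{n}\,u.$$

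This is true at the start. It is preserved when $F_i$ is applied to $F_\sigma u$ and to $x$, since $F_i$ is subadditive and $F_iu\le u$. Closing a state lowers $x$ by at most $\varepsilon u/n$ and raises $j$ by one. At the end $x=0$ and $j=n$. □

**THEOREM 3.1.** *For every finite model and every positive excessive $u$,*

$$K\log(1/\varepsilon)\le T(\varepsilon)\le K\log(n/\varepsilon)+c(S).$$

*In particular $T(\varepsilon)/\log(1/\varepsilon)\to K$ as $\varepsilon\to0$.*

PROOF. A schedule of accuracy $\varepsilon$ contracts by $\varepsilon$, which gives the first inequality.

For the second, let $\tau=(i_1,\dots,i_M)$ and $F_\tau\mu\le\lambda\mu$. Every state occurs in $\tau$, since $\lambda<1$. Put $y_0:=\mu$ and $y_s:=F_{i_s}y_{s-1}$, and choose $t$ with $t\mu\ge u$.

We define a run by going through $s=1,\dots,M$ for $q=0$, then for $q=1$, and so on. At $(q,s)$ put

$$z:=t\lambda^qy_s(i_s),$$

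and make a step at $i_s$ if and only if $i_s$ is open and $z<u(i_s)$.

We claim that $x\le t\lambda^qy_s$ after $(q,s)$. If a step is made, this follows from monotonicity. If not, then $x(i_s)=0$ or $x(i_s)\le u(i_s)\le z$. The passage from $q$ to $q+1$ uses $y_M\le\lambda y_0$.

Consequently a step with $z\le\varepsilon u(i_s)/n$ closes its state. Hence the run becomes complete, and these steps cost at most $c(S)$ together. For every other step,

$$\varepsilon u(i_s)/n<t\lambda^qy_s(i_s)<u(i_s). \tag{2}$$

Now choose $\log t$ uniformly from an interval of length $\log(1/\lambda)$ on which $t\mu\ge u$. The numbers $\log t+q\log\lambda$, $q\in\mathbb Z$, then form a uniformly shifted lattice. For fixed $s$, condition (2) confines them to an interval of length $\log(n/\varepsilon)$. So the expected number of $q$ satisfying (2) is at most $\log(n/\varepsilon)/\log(1/\lambda)$. For some $t$ the run therefore costs at most

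$$\frac{|\tau|}{\log(1/\lambda)}\log(n/\varepsilon)+c(S).$$

Apply lemma 3.1 and take the infimum. □

**REMARK 3.1.** The run works on a band of levels of the weight, and this band moves upwards. It is suggested by the description of strong excessiveness as a drift through level sets, due to VAN HEE & WESSELS [10]; see also lemma 5.5 of [18].

## 4. SUCCESSIVE APPROXIMATIONS

The run above requires $\tau$ and $\mu$. We now give a method that requires neither.

**DEFINITION 4.1.** A *profile* is a function $\rho:S\to(0,1)$ for which some $\mu>0$ satisfies $F\mu(i)\le\rho(i)\mu(i)$ for all $i$. We put

$$\Lambda:=\inf\Big\{\sum_i\frac{c(i)}{\log(1/\rho(i))}:\ \rho\text{ is a profile}\Big\}.$$

A constant profile is the contraction radius of [18]. The function $\log\mu(i)-\log F\mu(i)$ is concave in $\log\mu$, so $\Lambda$ is the value of a convex program.

**LEMMA 4.1.** *Let $\rho$ be a profile and $x\ge0$, $x\ne0$. Then some state satisfies $x(i)>0$ and $Fx(i)\le\rho(i)x(i)$.*

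PROOF. Let $x/\mu$ attain its maximum $t$ at $i$. Then $Fx(i)\le tF\mu(i)\le t\rho(i)\mu(i)=\rho(i)x(i)$. □

**ALGORITHM 4.1.**

STEP 0. Choose $\varepsilon$ and positive numbers $k(i)$, for instance $k\equiv1$. Set $v:=v_0$ and $x:=u$.

STEP 1. Among the states with $x(i)>0$, select one that minimizes $\big(Fx(i)/x(i)\big)^{k(i)}$.

STEP 2. Set $v:=U_iv$ and $x(i):=Fx(i)$. If $x(i)\le\varepsilon u(i)/n$, set $x(i):=0$.

STEP 3. If $x\neq0$, return to step 1. Otherwise stop.

The selected states do not depend on the rewards, so the schedule can be stored and used again.

**THEOREM 4.1.** *Let $0<\lambda<1$, and suppose that $i\mapsto\lambda_1^{1/k(i)}$ is a profile for every $\lambda_1\in(\lambda,1)$. Then algorithm 4.1 stops with*

$$v-\varepsilon u\le v^*\le v+\varepsilon u,$$

*and it makes at most $\lceil k(i)\log(n/\varepsilon)/\log(1/\lambda)\rceil$ backups at $i$. Moreover, $K\le\Lambda$ in every finite model.*

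PROOF. By lemma 4.1 the minimum in step 1 is at most $\lambda_1$ for each such $\lambda_1$, hence at most $\lambda$. So each backup at $i$ multiplies $x(i)$ by at most $\lambda^{1/k(i)}$, and the stated number of backups closes $i$. The bounds on $v^*$ follow from lemmas 3.1 and 2.1.

Given any profile $\rho$, the hypothesis holds with $k(i):=1/\log(1/\rho(i))$ and $\lambda:=e^{-1}$. Hence

$$T(\varepsilon)\le\sum_ic(i)k(i)\log(n/\varepsilon)+c(S).$$

Divide by $\log(1/\varepsilon)$ and let $\varepsilon\to0$. □

**COROLLARY 4.1.** *Suppose that $F\mu\le\rho\mu$ for some $\mu>0$ and some constant $\rho\in(0,1)$. With $k\equiv1$, algorithm 4.1 makes at most*

$$B:=\lceil\log(n/\varepsilon)/\log(1/\rho)\rceil$$

*backups at each state. If $A$ is finite, and $m$ is the number of state-action pairs plus the number of nonzero probabilities, it takes $O(Bm\log 2m)$ arithmetic operations and comparisons.*

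PROOF. Only the operation count remains to be shown. Store the sums $\sum_jp^a(i,j)x(j)$ in one heap for each $i$, and store the ratios of the open states in another heap. A change of $x(j)$ requires $O(1)$ heap operations for $j$ and for each nonzero probability leading to $j$. A backup at $j$ reads the data of $j$ once. Each state is selected at most $B$ times. □

**EXAMPLE 4.1.** A queue of length $i\in\{1,\dots,n\}$ grows by one with a controlled probability $a\in[0,1/3]$ and otherwise shrinks by one. Arrivals at $n$ are lost, and the process ends when the queue is empty. Take $u\equiv1$. The weight $\mu(i)=2^{i/2}$ has radius $2\sqrt2/3$, so the algorithm makes $O(n\log(n/\varepsilon))$ backups.

In contrast, consider full sweeps in arbitrary and possibly changing orders. Follow the token of lemma 2.2 for $a=1/3$. During one sweep it never moves twice from the same state. Its descent is therefore at most the length of its initial run of downward steps, which has mean at most 2. By Markov's inequality, a token starting at $n$ leaves within $s$ sweeps with probability at most $2s/n$. Accuracy $1/2$ thus requires at least $n^2/4$ backups.

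## 5. THE CONVERSE FOR REVERSIBLE MODELS

**DEFINITION 5.1.** A model, finite or countable, is *reversible* if each $P=P(f)$ satisfies

$$P(i_1,i_2)P(i_2,i_3)\cdots P(i_l,i_1)=P(i_2,i_1)P(i_3,i_2)\cdots P(i_1,i_l) \tag{3}$$

for all finite sequences of states.

For a finite irreducible stochastic matrix, (3) is equivalent to the existence of $\pi>0$ with $\pi(i)P(i,j)=\pi(j)P(j,i)$. This is Kolmogorov's criterion, see KELLY [14].

**REMARK 5.1.** No common $\pi$ is required for different policies. Condition (3) holds in each of the following cases, with arbitrary probabilities of staying and of stopping:

(i) the transitions between distinct states form an acyclic graph;

(ii) they follow the edges of a fixed tree, as in a birth and death process with controlled rates;

(iii) $p^a(i,j)=\alpha(i,a)q(i,j)$ for $j\ne i$, where $q$ satisfies (3), as in optimal stopping or speed control of a reversible chain.

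**THEOREM 5.1.** *Let the model be finite and reversible. Suppose that a schedule $\tau$ contracts by $\lambda$ and has at most $k(i)$ backups at $i$. Then*

$$\rho(i):=\lambda_1^{1/(2k(i))}$$

*is a profile for every $\lambda_1\in(\lambda,1)$. Consequently $\Lambda/2\le K\le\Lambda$, and*

$$\tfrac12\Lambda\log(1/\varepsilon)\le T(\varepsilon)\le\Lambda\log(n/\varepsilon)+c(S).$$

PROOF. Let $\mathcal P$ be the closure of the set of matrices $P(f)$. It is compact, and its rows can be chosen independently. Each $P\in\mathcal P$ satisfies (3), and $Px\le Fx$ for $x\ge0$. Put

$$D_\theta:=\operatorname{diag}\big(e^{\theta/k(i)}\big),\qquad\theta_1:=\tfrac12\log(1/\lambda_1).$$

We first show that $D_{\theta_1}P$ has spectral radius less than 1 for every $P\in\mathcal P$.

Suppose not. Then the restriction of $D_{\theta_1}P$ to some irreducible class $C$ has radius at least 1. By continuity, the restriction of $D_\theta P$ has radius exactly 1 for some real $\theta\le\theta_1$. Let $g>0$ be its Perron vector. Then

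$$q(i,j):=e^{\theta/k(i)}P(i,j)\,g(j)/g(i),\qquad i,j\in C,$$

is stochastic, irreducible and satisfies (3). So $\pi(i)q(i,j)=\pi(j)q(j,i)$ for some $\pi>0$.

Repeat $\tau$ a number $R$ of times, ignoring states outside $C$. Start with the functions $y:=g$ and $L:=0$ on $C$. At each occurrence of $i$ set

$$y(i):=\sum_{j\in C}P(i,j)y(j),\qquad L(i):=\frac{\theta}{k(i)}+\sum_{j\in C}q(i,j)L(j).$$

These updates preserve $y\ge ge^{-L}$, since by Jensen's inequality

$$\sum_{j\in C}P(i,j)g(j)e^{-L(j)}=g(i)e^{-\theta/k(i)}\sum_{j\in C}q(i,j)e^{-L(j)}\ge g(i)e^{-\theta/k(i)-qL(i)}.$$

On the other hand, $\tau$ contracts by $\lambda$ and $Px\le Fx$, so the final $y$ is $O(\lambda^R)$. Hence the final $L$ satisfies

$$L(i)\ge R\log(1/\lambda)-O(1)\qquad(i\in C,\ R\to\infty). \tag{4}$$

Now consider the energy

$$E(L):=\sum_i\pi(i)L(i)\big(L(i)-qL(i)\big)=\tfrac12\sum_{i,j}\pi(i)q(i,j)\big(L(i)-L(j)\big)^2\ge0.$$

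Suppose an update changes $L(i)$ by $\Delta$. Just before it, $L(i)-qL(i)=\theta/k(i)-\Delta$. By the symmetry of $\pi(i)q(i,j)$, the energy changes by

$$2\pi(i)\Delta\Big(\frac\theta{k(i)}-\Delta\Big)+\pi(i)\big(1-q(i,i)\big)\Delta^2\le\pi(i)\Big(\frac{2\theta\Delta}{k(i)}-\Delta^2\Big).$$

There are at most $Rk(i)$ changes at $i$, and their sum is the final $L(i)$. The sum of their squares is therefore at least $L(i)^2/(Rk(i))$. The energy starts at zero, so

$$0\le E(L)\le\sum_{i\in C}\frac{\pi(i)L(i)}{k(i)}\Big(2\theta-\frac{L(i)}R\Big).$$

Since $2\theta\le\log(1/\lambda_1)<\log(1/\lambda)$, inequality (4) makes every term negative for large $R$. This contradiction proves the claim on the spectral radius.

It remains to find one weight for all policies, for which we use the standard improvement argument (cf. [24]). Write $D:=D_{\theta_1}$. The vector $\mu_P:=(I-DP)^{-1}1\ge1$ depends continuously on $P\in\mathcal P$. Choose $P$ so that the sum of its components is maximal. Suppose that

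$$1+D(i,i)\sum_jp^a(i,j)\mu_P(j)>\mu_P(i)$$

for some $i,a$. Replacing row $i$ by $p^a(i,\cdot)$ gives $P'\in\mathcal P$ for which

$$\mu_{P'}-\mu_P=(I-DP')^{-1}(1+DP'\mu_P-\mu_P)$$

is nonnegative and nonzero. This contradicts the choice of $P$. Hence $DF\mu_P\le\mu_P$, so $\rho$ is a profile.

Taking for $k(i)$ the exact numbers of backups, we obtain $\Lambda\le2|\tau|/\log(1/\lambda_1)$. Thus $\Lambda\le2K$. The remaining assertions follow from theorems 3.1 and 4.1. □

**COROLLARY 5.1.** *In a finite reversible model, let any schedule of accuracy $\varepsilon$ have at most $k(i)$ backups at $i$. Then algorithm 4.1, with numbers proportional to $k(i)$, makes at most*

$$\Big\lceil2k(i)\,\frac{\log(n/\varepsilon)}{\log(1/\varepsilon)}\Big\rceil$$

*backups at $i$. In particular, for $\varepsilon\le1/n$ the algorithm with $k\equiv1$ minimizes the largest number of backups at a state within a factor 4.*

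PROOF. By theorem 5.1, theorem 4.1 applies with $\lambda=\sqrt\varepsilon$. Multiplying $k$ by a positive constant does not affect step 1. □

Without control there is a closed formula. The total cost can then be approached by a weighted version of Southwell's largest residual rule, with no profile to be computed.

**THEOREM 5.2.** *Suppose there is one action, and its matrix $P$ has spectral radius less than 1 and satisfies $\pi(i)P(i,j)=\pi(j)P(j,i)$ with $\pi>0$. Put $G:=(I-P)^{-1}$ and*

$$H:=\sum_{i,j}\sqrt{c(i)c(j)G(i,j)G(j,i)}.$$

*Then*

$$\tfrac12\big(H-c(S)\big)\le K\le H.$$

*If step 1 of algorithm 4.1 instead selects an open state that maximizes $(x-Px)(i)\sqrt{\pi(i)/c(i)}$, the resulting schedule has accuracy $\varepsilon$ and costs at most $H\log(n/\varepsilon)+c(S)$.*

PROOF. The matrix $Q(i,j):=\pi(i)^{1/2}P(i,j)\pi(j)^{-1/2}$ is symmetric. Hence so is $(I-Q)^{-1}$, whose entries are

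$$\pi(i)^{1/2}G(i,j)\pi(j)^{-1/2}=\sqrt{G(i,j)G(j,i)}.$$

With $b:=\sqrt{c/\pi}$ and $h:=Gb$ this gives

$$H=\sqrt c^{\,T}(I-Q)^{-1}\sqrt c=\sum_ic(i)h(i)/b(i).$$

Let $t$ be the maximum of $(x-Px)/b$ over all states. Then $x\le th$. If $x\ne0$, it follows that $t>0$, so the maximum is attained only at open states. At the selected state,

$$x(i)-Px(i)=tb(i)\ge x(i)b(i)/h(i).$$

Thus $\lceil(h(i)/b(i))\log(n/\varepsilon)\rceil$ steps close $i$. With lemma 3.1 this proves the last assertion, and $K\le H$ follows.

Next let $\rho$ be a profile with weight $\mu$. Then $\nu:=\pi^{1/2}\mu$ satisfies $Q\nu(i)\le\rho(i)\nu(i)$. The inequality

$$2z(i)z(j)\le z(i)^2\frac{\nu(j)}{\nu(i)}+z(j)^2\frac{\nu(i)}{\nu(j)}$$

gives $z^TQz\le\sum_i\rho(i)z(i)^2$. So $I-Q$ dominates $\operatorname{diag}(1-\rho)$ as a quadratic form, and inversion yields

$$H\le\sum_i\frac{c(i)}{1-\rho(i)}\le c(S)+\sum_i\frac{c(i)}{\log(1/\rho(i))}.$$

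Hence $H-c(S)\le\Lambda\le2K$. □

## 6. COUNTABLE STATE SPACES

If $S$ is infinite, a schedule changes only finitely many components. We therefore fix a state $o$ and let $T_o(\varepsilon)$ be the infimum of the costs of schedules with $F_\sigma u(o)\le\varepsilon u(o)$.

For a finite set $X\subset S$, the *truncated model* has state space $X$ and stops when $X$ is left. Its work constant is denoted by $K(X)$. Truncation preserves reversibility, and the restriction of $u$ remains excessive.

Put $e_0:=u1_{S\setminus X}$, and let $e_{t+1}$ equal $Fe_t$ on $X$ and $u$ elsewhere. These functions increase to a limit $e_X\le u$, which measures the error caused by the truncation. By monotone convergence, $Fe_X=e_X$ on $X$. By induction, $e_X\le y$ for every excessive $y$ with $y\ge u$ outside $X$. Define

$$J(\varepsilon):=\inf\{c(X)+K(X):\ X\text{ finite},\ e_X(o)\le\varepsilon u(o)\}.$$

**THEOREM 6.1.** *Under assumption 2.1, for $0<\varepsilon<1/2$,*

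$$\tfrac13J(2\varepsilon)\le T_o(\varepsilon)\le J(\varepsilon/2)\log\frac{2J(\varepsilon/2)}{\varepsilon}.$$

*In a reversible model, replacing $K(X)$ by the constant $\Lambda$ of the truncated model changes $J$ by at most a factor 2.*

PROOF. Let $e_X(o)\le\varepsilon u(o)/2$, and suppose that $\ell:=c(X)+K(X)$ is finite. Then $o\in X$. By theorem 3.1 there is a schedule $\sigma$ in $X$ with $F_\sigma(u1_X)\le\varepsilon u/2$ and

$$|\sigma|\le K(X)\log(2|X|/\varepsilon)+c(X)\le\ell\log(2\ell/\varepsilon).$$

Since $u\le u1_X+e_X$ and $F_\sigma e_X=e_X$, we obtain $F_\sigma u(o)\le\varepsilon u(o)$. This proves the upper bound.

Conversely, let $y:=F_\sigma u$ satisfy $y(o)\le\varepsilon u(o)$, and put $X:=\{i:y(i)\le u(i)/2\}$. Every state of $X$ occurs in $\sigma$, so $c(X)\le|\sigma|$. The function $2y$ is excessive and exceeds $u$ outside $X$. Hence $e_X(o)\le2\varepsilon u(o)$.

Delete from $\sigma$ the states outside $X$, and call the result $\tau$. By monotonicity $F_\tau(u1_X)\le y\le u/2$ on $X$. So $\tau$ contracts by $1/2$ in the truncated model, and $K(X)\le|\sigma|/\log2$. The lower bound follows from $1+1/\log2<3$. The last assertion follows from theorem 5.1. □

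**REMARK 6.1.** Consider simple random walk on any locally finite graph, stopped on leaving a finite domain that contains no whole component. Take $u\equiv1$ and $c(i):=\deg(i)$. By the proof of lemma 2.2, $T_o(\varepsilon)$ is the least cost of expelling all but $\varepsilon$ of a unit mass at $o$ by topplings. For bounded degrees this is, up to a constant factor, the quantity studied in [6]. By theorem 5.2, $c(X)+K(X)$ is within a factor 2 of

$$\sum_{i\in X}\deg(i)\,\mathbb E_i[\text{exit time from }X].$$

Thus theorem 6.1 gives two-sided estimates for that problem on every graph of bounded degree.

We can now add a computational characterization of strong excessiveness to the probabilistic ones in [10] and [18].

**COROLLARY 6.1.** *Let a countable model be reversible, and suppose that each state can be reached from each other state under some actions. Then the following are equivalent.*

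1) *There are $\mu>0$ and a constant $\rho<1$ with $F\mu\le\rho\mu$.*

2) *There is $B>0$ such that, for all finite $X$ and all $\varepsilon\in(0,1)$, the truncated model with $u\equiv1$ has a schedule of accuracy $\varepsilon$ with at most $1+B\log(|X|/\varepsilon)$ backups at each state.*

PROOF. Corollary 4.1 shows that 1) implies 2). Assume 2), and apply theorem 5.1 with $\lambda=\varepsilon$ and $\lambda_1=2\varepsilon$. As $\varepsilon\to0$, the resulting constant profile tends to $e^{-1/(2B)}$. Hence every truncated model has a weight $\mu_X$ with radius $\rho:=e^{-1/(3B)}$.

Let $X$ increase to $S$, and normalize by $\mu_X(o)=1$. Within $X$ we have $p^a(i,j)\mu_X(j)\le\mu_X(i)$. Applied along paths from $o$ to $i$ and from $i$ to $o$, this bounds $\mu_X(i)$ above and away from zero for all large $X$. A diagonal subsequence converges to some $\mu>0$. Fatou's lemma, applied for each action, gives $F\mu\le\rho\mu$. □

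## 7. ANALYSIS OF THE REVERSIBILITY ASSUMPTION

In this section there is one action, $u\equiv1$ and $c\equiv1$. We begin with the sharpness of the bounds.

**EXAMPLE 7.1.** Arrange $n$ states in a line. At each step the process stays or advances, with probability $1/2$ each, and advancing from the last state ends it. Rapidly decreasing weights give $\Lambda\le n/\log2$. If $\sigma$ has $k(i)$ backups at $i$, then $F_\sigma1(i)\ge2^{-k(i)}$. Therefore $K=\Lambda=n/\log2$.

By lemma 2.2, accuracy $1/2$ requires $\prod_i(1-2^{-k(i)})\ge1/2$, and hence $\sum_i2^{-k(i)}\le1$. Convexity gives $T(1/2)\ge K\log n$. So the term $K\log n$ in theorem 3.1 is needed.

**EXAMPLE 7.2.** Let the process move from $i$ to $i-1$ modulo $n$ with probability $\beta\in(0,1)$, and stop otherwise. Every profile satisfies $\prod_i\rho(i)\ge\beta^n$, whence $\Lambda=n/\log(1/\beta)$. The schedule $(1,\dots,n)$ multiplies the weight $\mu(i)=\beta^i$ by $\beta^n$, so $K\le\Lambda/n$. For $n=2$ the model is reversible, and the factor $1/2$ in theorem 5.1 is attained. For large $n$ we see that reversibility cannot be omitted.

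One might hope to replace $\Lambda$ by another tractable expression that takes account of cycles. The next theorem excludes this.

**THEOREM 7.1.** *Consider finite transient chains with rational transition probabilities.*

(i) *Unless $\mathrm P=\mathrm{NP}$, neither $K$ nor $T(1/2)$ can be approximated within any constant factor in polynomial time.*

(ii) *Let $0<\eta<1$. Unless every problem in $\mathrm{NP}$ can be solved in quasi-polynomial time, neither can be approximated within a factor $\exp((\log n)^{1-\eta})$ in polynomial time.*

By lemma 2.2 this is a problem about supersequences. The encoding of a covering problem by words of length two goes back to TIMKOVSKII [21], and the amplification of gaps by products is used for supersequences by JIANG & LI [11]. Here the words must be generated by a Markov chain, and the error probabilities must be controlled throughout the amplification.

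We use transient chains with a distinguished *entry* state, and call a reversed schedule a *program*.

**DEFINITION 7.1.** A chain is *$(C,\alpha)$-fast* if some program of length at most $C$ contains $\xi$ as a subsequence with probability at least $1-\alpha$, for every starting state. It is *$(D,\beta)$-slow* if, starting at the entry, every program of length at most $D$ fails to contain $\xi$ with probability at least $\beta$.

The chain $\Gamma^M$ consists of $M$ copies of $\Gamma$ in series: on leaving one copy, the process enters the next. The chain $\Omega[\Gamma]$ has one copy of $\Gamma$ for each state of $\Omega$. On leaving copy $z$ it makes a transition of $\Omega$ from $z$, and accordingly enters a copy or stops. Its path is a concatenation of independent paths of $\Gamma$ along an independent path of $\Omega$. Both constructions have the obvious entry.

**LEMMA 7.1.** *Let $0<\gamma<1$, and let $R$ and $M$ be positive integers.*

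(i) *If $\Gamma$ is $(C,\alpha)$-fast, then it is $(RC,\alpha^R)$-fast, and $\Gamma^M$ is $(MC,M\alpha)$-fast.*

(ii) *If $\Gamma$ is $(D,\beta)$-slow, then $\Gamma^M$ is $\big((1-\gamma)MD,\,1-e^{-\gamma M\beta}\big)$-slow.*

(iii) *If $\Omega$ is $(C_0,\alpha_0)$-fast and $\Gamma$ is $(C,\alpha)$-fast, then $\Omega[\Gamma]$ is $(C_0C,\,\alpha_0+C_0\alpha)$-fast.*

(iv) *If $\Omega$ is $(D_0,\beta_0)$-slow and $\Gamma$ is $(D,\beta)$-slow, then $\Omega[\Gamma]$ is $(D_0D,\,\beta_0\beta^{D_0+1})$-slow.*

PROOF. (i) For the first claim repeat the program and use homogeneity of $F_\sigma$. For the second, concatenate the programs of the copies.

(ii) At least $\gamma M$ copies receive at most $D$ letters of the program. Their paths are independent, and each fails to be a subsequence with probability at least $\beta$.

(iii) Replace each letter of the program for $\Omega$ by the program of the corresponding copy. If the outer path is a subsequence of the outer program, it has at most $C_0$ terms. Each of the associated inner paths fails with probability at most $\alpha$.

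(iv) Take a program of length at most $D_0D$. Among the letters of each copy, mark every $(\lfloor D\rfloor+1)$-th. There are at most $D_0$ marks, and they spell a program for $\Omega$. With probability at least $\beta_0$ the outer path is not a subsequence of it. Condition on such a path and follow the token of lemma 2.2.

Call a visit to a copy *early* if it ends before the next mark of that copy is read. If there is no next mark, call it early if it ends at all. At most $D$ letters of the copy are available for an early visit. So, given the past, each visit is early with probability at most $1-\beta$. With probability at least $\beta^{D_0+1}$, none of the first $\lfloor D_0\rfloor+1$ visits is early.

A completed visit that is not early spans a mark of its own copy, and different visits span different marks. On the event just described, at most $\lfloor D_0\rfloor$ visits are therefore completed. If the token left the system, the outer path would be a subsequence of the marks. Hence it does not leave. □

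PROOF OF THEOREM 7.1. We use the following result of HÅSTAD [9]. There are rational constants $0<s_1<s_2<1$ for which it is NP-hard to distinguish graphs on $N$ vertices that have a vertex cover of size at most $s_1N$ (the *first case*) from those that have none of size at most $s_2N$ (the *second case*). We may assume that $N$ is large.

Fix $\gamma$, the reciprocal of an integer, so small that

$$g:=\frac{1+s_2}{1+s_1+\gamma}\cdot\frac{(1-\gamma)^2}{1+\gamma}>1.$$

Then fix a rational $\delta\in(0,1/2)$ so small that $a:=\frac12+\delta$ and $b:=\frac12(1-\delta)$ satisfy $a^{1+\gamma}<b$. Call a chain a *$(C,D,\alpha)$-test* if it is $(C,\alpha)$-fast in the first case and $(D,1-\alpha)$-slow in the second. Its *gap* is $D/C$.

*The chain of the graph.* Let $\Omega$ have the vertices and an entry as its states. From the entry it moves to a uniformly chosen vertex. From a vertex it moves to each neighbour with probability $N^{-4}$, and otherwise it stops.

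In the first case list the entry, a small cover, the other vertices, and the cover again. This program contains every path with at most two vertices of the graph. So $\Omega$ is $(C_0,N^{-6})$-fast, where $C_0:=(1+s_1+\gamma)N$.

In the second case take a program of length at most $D_0:=(1+s_2)N$. If a state is missing, the program fails with probability at least $1/N$. Otherwise at most $s_2N$ vertices occur more than once, and they do not form a cover. Some edge then has both ends occurring only once, and one of its two directions is not a subsequence. The path begins with the entry and this directed edge with probability $N^{-5}$. So $\Omega$ is $(D_0,N^{-5})$-slow.

Now let $\Gamma$ be a $(C,D,\delta)$-test. We enlarge its gap in three stages.

*Stage 1.* Let $\Omega_0$ have one state, to which it returns with probability $1/2$. It is $(1,1/2)$-fast and $(R,2^{-R})$-slow. By lemma 7.1, for every positive integer $R$ the chain $\Omega_0[\Gamma]$ is

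$$(RC,a^R)\text{-fast in the first case},\qquad(RD,b^{R+1})\text{-slow in the second}. \tag{5}$$

Let $\gamma R$ be an integer, and put $M:=\lceil R/(\gamma b^{R+1})\rceil$ copies of this chain in series. Call the result $\Gamma_1$, and write

$$C_1:=(1+\gamma)MRC,\qquad D_1:=(1-\gamma)MRD.$$

In the first case $\Gamma_1$ is $(C_1,Ma^{(1+\gamma)R})$-fast. In the second it is $(D_1,1-e^{-R})$-slow. Since $a^{1+\gamma}<b$, both errors decrease exponentially in $R$. For some $R=O(\log N)$ we obtain a $(C_1,D_1,N^{-7})$-test, with $M=N^{O(1)}$.

*Stage 2.* Both $C_0$ and $D_0+1$ are at most $3N$. So $\Omega[\Gamma_1]$ is $(C_0C_1,4N^{-6})$-fast in the first case and $(D_0D_1,\frac12N^{-5})$-slow in the second.

*Stage 3.* Put $M':=\lceil2N^5\log(1/\delta)/\gamma\rceil$ copies of $\Omega[\Gamma_1]$ in series. For large $N$ we have $4M'N^{-6}\le\delta$. The result is therefore an

$$\big(M'C_0C_1,\ (1-\gamma)M'D_0D_1,\ \delta\big)\text{-test}.$$

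The three stages together multiply the gap by $g$ and the number of states by $N^{O(1)}$. The implied constants do not depend on $\Gamma$.

Start from a single state that stops at once, which is a $(1,\frac12,\delta)$-test. After $d$ repetitions we have a $(C,D,\delta)$-test $\Gamma$ with $D/C=g^d/2$. It has $n\le N^{O(d)}$ states, and it can be constructed, together with $C$ and $D$, in time $N^{O(d)}$.

For this chain $T(1/2)\le C$ in the first case and $T(1/2)>D$ in the second. For $\Omega_0[\Gamma]$, statement (5) and theorem 3.1 give $K\le C/\log(1/a)$ in the first case and $K\ge D/\log(1/b)$ in the second. For both quantities the two cases are thus separated by a factor at least $g^d/(2+2\gamma)$.

A sufficiently large constant $d$ proves (i). For (ii) take $d:=\lceil(\log N)^q\rceil$, where $(1+1/q)(1-\eta)<1$. The construction then takes quasi-polynomial time, while $(\log n)^{1-\eta}=o(d)$. An approximation within $\exp((\log n)^{1-\eta})$ would therefore distinguish the two cases. □

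For the reversible chains of theorem 5.2, by comparison, one linear system yields $H$, and $H$ determines $T(1/2)$ within a factor $O(\log 2n)$.
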